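# Ordinal Patterns at the Boundary of Long-Range Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the Hurst parameter $H\in[3/4,1)$ of a fractional Brownian motion can be estimated from the order of $n+1$ equidistant observations. Up to factors $n^{\pm\varepsilon}$, the answer is $(1+N_n)^{-1/2}$, where $N_n$ is the number of turning points. We construct an estimator with this accuracy uniformly in $H$, and we show that no estimator based on ordinal patterns, of whatever order, does better outside an asymptotically negligible set of parameters. When $1-H$ is of order $(\log n)^{-2}$, the number $N_n$ is a power of $n$ with a random exponent. We deduce that the minimax risk of ordinal estimators over $[3/4,1)$ is of order $(\log n)^{-2}$, and we find the exact constant. The maximal mean absolute error of the zero-crossing estimator is of order $(\log n)^{-1}$, whereas the observed values themselves allow an error of order $n^{-1/2}$.

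## 1. Introduction

Ordinal patterns describe a time series through the order of its values (Bandt and Pompe, 2002). They are unchanged by increasing transformations of the data, so they can be used when the scale of measurement is unknown. For fractional Brownian motion, the probability of a turning point determines the Hurst parameter $H$ (Bandt and Shiha, 2007). Inverting this relation gives the zero-crossing estimator.

Sinn and Keller (2011) show that this estimator is asymptotically normal for $H<3/4$. Betken, Buchsteiner, Dehling, Münker, Schnurr and Woerner (2021) treat $H>3/4$, where the error has order $n^{2H-2}$ and a Rosenblatt limit. Later work covers dependence between two series (Nüßgen and Schnurr, 2021), linear increments (Betken, Micali and Schmidt-Hieber, 2025) and finer asymptotics for the number of local minima (Dolgushev and Bénichou, 2025). These results concern particular statistics under a fixed model.

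The rate $n^{2H-2}$ degenerates as $H\to1$. Estimators based on second differences, as in Istas and Lang (1997), have no such defect, but they use more than the order of the data. We ask how much of the degeneration is due to the zero-crossing estimator and how much is unavoidable for ordinal methods. We are not aware of an earlier minimax result for ordinal estimation over this range of $H$.

For distinct numbers $x_0,\dots,x_h$, let $\Pi(x_0,\dots,x_h)$ be the permutation that lists their indices in decreasing order of value. Given a fractional Brownian motion $\xi$, we call any function of
$$\Pi_n:=\Pi(\xi_0,\dots,\xi_n)$$
an *ordinal estimator*. Such an estimator may use the patterns of all orders and delays, together with the times at which they occur.

Our main result, Theorem 4.2, says that the effective sample size of $\Pi_n$ is its number of turning points, up to factors $n^{\pm\varepsilon}$. This leads to the exact asymptotic minimax risk, both for $H$ and for the probability of each pattern of a fixed order $h\ge2$. For the mean absolute error in estimating $H$, maximized over $[3/4,1)$, the outcome is as follows.

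| Estimator | Maximal error |
|---|---|
| zero-crossing estimator | $\asymp(\log n)^{-1}$ |
| best ordinal estimator | $\sim\kappa(\log n)^{-2}$, with explicit $\kappa\approx0.069$ |
| second differences of the values | $O(n^{-1/2})$ |

The reason is that, near $H=1$, the increments consist of a common Gaussian level and a small, nearly log-correlated field. The path turns only where this field overcomes the level. Log-correlated limits of fractional Brownian motion are well known at $H=0$; see Fyodorov, Khoruzhenko and Simm (2016) and Neuman and Rosenbaum (2018). Our count of turning points adapts the multiscale analysis of high points due to Bolthausen, Deuschel and Giacomin (2001) and Daviaud (2006), using a decomposition of the type in Bacry and Muzy (2003). A closely related one-dimensional field is studied by Arguin and Zindy (2014).

Section 2 sets up the decomposition. Section 3 contains the limit theorems for patterns, and Section 4 the results on estimation. The longer proofs are in Section 5, and two calculations are left to the Appendix.

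## 2. Mathematical Framework

Let $\xi$ be a standard fractional Brownian motion with $H\in\mathcal H:=[3/4,1)$, and let $X_t=\xi_t-\xi_{t-1}$. Throughout, $n$ is large and
$$D=2-2H,\qquad \alpha=H(2H-1),\qquad L=\log n .$$
Note that $\alpha\ge3/8$ and $D\le1-\alpha\le3D/2$. The letter $Z$ denotes a standard normal variable, and $Q(z)=\mathrm P(|Z|>z)$.

Constants $C$ may change from line to line. They may depend on fixed quantities such as $\varepsilon$, but not on $n$, $H$ or the estimator under consideration. We write $\eta_n$ for any bound of the form $C\exp(-\sqrt L/C)$, which is eventually smaller than every power of $1/L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\eta_n$.

The autocovariance function of $X$ is
$$r(l)=\alpha\int_{-1}^1(1-|x|)\,|l+x|^{-D}dx. \tag{2.1}$$
For $s>0$ and an interval $I\subset(0,\infty)$, put
$$k_s(l)=\int_{-1}^1(1-|x|)\Big(1-\frac{|l+x|}{s}\Big)_+dx,\qquad r_I(l)=\alpha D(1+D)\int_Ik_s(l)\,s^{-1-D}ds .$$
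The triangular function is positive definite, so $k_s$ and $r_I$ are covariance functions. Integration gives $r=r_{(0,\infty)}$. Moreover,
$$k_s(l)=0\ \text{ for }|l|\ge s+1,\qquad |k_s(l)-k_s(0)|\le |l|/s,\qquad k_s(0)=1-\tfrac1{3s}\ \text{ for }s\ge1. \tag{2.2}$$
For $s\le1$ we have $k_s(0)=s-s^2/3$ and $k_s(1)=s^2/6$.

Let $\Sigma_h$ be the covariance matrix of $(X_1,\dots,X_h)$, let $\mathbf 1$ be the vector of ones, and put $\rho_\nu=\alpha\nu^{-D}$.

**Lemma 2.1.** *For real $\nu\ge h$, the matrix $(r_{(\nu,\infty)}(i-j)-\rho_\nu)_{i,j\le h}$ is positive semidefinite. All eigenvalues of $\Sigma_h-\rho_\nu\mathbf 1\mathbf 1^t$ are at least $D/8$.*

*Proof.* For $|l|\le\nu-1$, integration yields $r_{(\nu,\infty)}(l)=\rho_\nu(1+Dk_\nu(l))$. This proves the first claim. For $s\le1$, the eigenvalues of $(k_s(i-j))$ are at least $k_s(0)-2k_s(1)\ge s/3$. Hence those of $(r_{(0,1]}(i-j))$ are at least $\alpha D/3\ge D/8$, and the second claim follows. ∎

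With $\rho=\rho_n$, we may therefore write
$$X_t=\sqrt\rho\,Z+V_t,\qquad 1\le t\le n, \tag{2.3}$$
where $V$ is a centered stationary Gaussian sequence independent of $Z$. Define
$$\gamma^2=\frac{\rho Z^2}{(1-\rho)L},\qquad \theta=\Big(1-\frac{\gamma^2}2\Big)_+ .$$
Since $\rho\le e^{-DL}$,
$$\gamma^2\le \frac{Z^2}{DL^2}. \tag{2.4}$$
Uniformly for $D\le L^{-3/2}$, we have $1-\rho\sim DL$, and the ratio of the two sides of (2.4) tends to one. For $D>L^{-3/2}$, (2.4) shows that $\theta\ge1-\varepsilon$ w.o.p., for each $\varepsilon>0$.

Finally, any average $\bar X$ of variables among $X_1,\dots,X_n$ has conditional mean $\sqrt\rho Z$ and conditional variance at most $1-\rho$. Thus
$$\mathrm P(Z\bar X<0\mid Z)\le n^{-\gamma^2/2}\le n^{\theta-1}. \tag{2.5}$$

## 3. Ordinal Patterns

We first record how the pattern probabilities $p_H(\pi)=\mathrm P_H(\Pi(\xi_0,\dots,\xi_h)=\pi)$ behave at the boundary.

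**Lemma 3.1.** *Let $\pi$ be a pattern of order $h\ge2$. Then $p_H(\pi)$ extends to a Hölder continuous function on $[3/4,1]$. As $H\to1$,*
$$p_H(\pi)-p_1(\pi)\sim b_\pi\sqrt{1-H}\qquad\text{for some }b_\pi\ne0 .$$

The number of turning points and the turning rate are
$$N_n=\#\{1\le t\le n-1:X_tX_{t+1}<0\},\qquad \hat c_n=\frac{N_n}{n-1}.$$
The mean of $\hat c_n$ is $c(H)=\frac2\pi\arcsin\sqrt{1-2^{-D}}$. For patterns of order two, the Rao–Blackwellized frequencies of Sinn and Keller (2011) are $\hat c_n/4$ and $(1-\hat c_n)/2$. Their behaviour changes at two different distances from $H=1$.

### 3.1. Limit distribution of the turning rate

**Theorem 3.2.** *If $(2-2H_n)\log n\to\lambda\in(0,\infty)$, then*
$$\frac{\hat c_n}{c(H_n)}\xrightarrow{\ \mathcal D\ }\Lambda_\lambda:=\frac1{\sqrt{1-e^{-\lambda}}}\exp\Big(-\frac{Z^2}{2(e^\lambda-1)}\Big).$$
*Moreover, $\sup_{H\in\mathcal H}\mathrm E_H|\hat c_n-c(H)|\asymp(\log n)^{-1/2}$.*

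The variable $\Lambda_\lambda$ is bounded and nondegenerate. The Rosenblatt approximation for fixed $H$ therefore does not extend to this regime.

### 3.2. The number of turning points

**Theorem 3.3.** *(i) For every $\varepsilon\in(0,1)$, uniformly in $H\in\mathcal H$,*
$$n^{\theta-\varepsilon}\le1+N_n\le n^{\theta+\varepsilon}\qquad\text{w.o.p.}$$

*(ii) If $H_n\in\mathcal H$ and $(1-H_n)\log^2n\to x\in[0,\infty]$, then*
$$\frac{\log(1+N_n)}{\log n}\xrightarrow{\ \mathcal D\ }\Big(1-\frac{Z^2}{4x}\Big)_+,\qquad \mathrm P(N_n=0)\to Q(2\sqrt x).$$

The first limit is read as $0$ for $x=0$ and as $1$ for $x=\infty$. Neither (2.3) nor the proof of part (i) requires $n$ to be an integer. We use this once in Section 5.3.

## 4. Estimation of the Hurst parameter

The zero-crossing estimator is $\hat H_n=g(\hat c_n)$, where $g(x)=\max\{0,1+\log_2\cos(\pi x/2)\}$.

**Theorem 4.1.** *We have $\sup_{H\in\mathcal H}\mathrm E_H|\hat H_n-H|\asymp(\log n)^{-1}$.*

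To do better, we count sign changes of long differences. Given $\varepsilon\in(0,1)$, fix an integer $J\ge7/\varepsilon$ and the integer $d=d(J)$ of Lemma 5.5. Put
$$m=\lceil n^{1/J}\rceil,\qquad S_t=\xi_{t+m}-\xi_t,$$
$$A_j=\#\{0\le t\le n-m-2^j:\ S_tS_{t+2^j}<0\},\qquad 0\le j\le d .$$
The vector $A=(A_0,\dots,A_d)$ is a function of $\Pi_n$. Further, let
$$v(k)=\operatorname{Var}(S_k-S_0)=2m^{2H}+2k^{2H}-(m+k)^{2H}-(m-k)^{2H},\qquad u_j=\sqrt{v(2^j)/v(1)} .$$
Let $\mathcal V_H\subset\mathbb R^{d+1}$ be the column space of
$$U(H)=\big(u_j^{2i+1}\big)_{0\le j\le d,\ 0\le i<J}.$$
We define $\tilde H_n\in\mathcal H$ as a point at which $\operatorname{dist}(A,\mathcal V_H)$ is within $1$ of its infimum over $\mathcal H$.

On a short stretch of the series, long memory acts like a random drift. Under any drift, the probability that $S_tS_{t+2^j}<0$ is an odd power series in $u_j$. The estimator eliminates its first $J$ coefficients, as in Richardson extrapolation.

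**Theorem 4.2.** *Let $\varepsilon\in(0,1)$.*

*(i) Every ordinal estimator $T_n$ satisfies*
$$\int_{\mathcal H}\mathrm P_H\Big(|T_n-H|\le\frac{n^{-\varepsilon}}{\sqrt{1+N_n}}\Big)\,dH\le\eta_n .$$

*(ii) The ordinal estimator $\tilde H_n$ satisfies*
$$\sup_{H\in\mathcal H}\mathrm P_H\Big(|\tilde H_n-H|>\frac{n^{\varepsilon}}{\sqrt{1+N_n}}\Big)\le\eta_n .$$

Some averaging is necessary in (i), because a constant estimator is exact at one parameter. Since $\eta_n=o(L^{-2})$, the bound remains informative within the window $1-H\asymp L^{-2}$. By Theorem 3.3, the optimal rate exponent at $1-H=x/L^2$ is, in this averaged sense, the random variable $\frac12(1-Z^2/(4x))_+$. If $(1-H_n)L^2\to\infty$, and in particular for fixed $H$, the error of $\tilde H_n$ is $O_{\mathrm P}(n^{-1/2+2\varepsilon})$.

We can now find the minimax risk exactly.

**Theorem 4.3.** *Let $1\le q<\infty$. Let $\psi$ be Hölder continuous on $[3/4,1]$, with $\psi(H)-\psi(1)\sim b(1-H)^\beta$ as $H\to1$, where $b\neq0$ and $\beta>0$. Then*
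$$\lim_{n\to\infty}(\log n)^{2\beta}\inf_{T_n}\sup_{H\in\mathcal H}\big(\mathrm E_H|T_n-\psi(H)|^q\big)^{1/q}=|b|\,\kappa_{\beta,q},$$
*where the infimum is over all ordinal estimators and*
$$\kappa_{\beta,q}=\max_{z>0}\frac{(z/2)^{2\beta}}{1+Q(z)^{-1/q}} .$$

*Proof.* We may assume that $\psi(1)=0$ and $b=1$. Write $\kappa=\kappa_{\beta,q}$.

For the lower bound, let $R$ be the maximal risk of $T_n$, and let $a$ be the average of its values on the two monotone patterns. These patterns are equally likely, so convexity gives
$$R\ge|a-\psi(H)|\,\mathrm P_H(N_n=0)^{1/q}.$$
Letting $H\to1$ with $n$ fixed shows that $R\ge|a|$. Hence $R\,(1+\mathrm P_H(N_n=0)^{-1/q})\ge\psi(H)$ for every $H$. Take $1-H=z^2/(4L^2)$, apply Theorem 3.3(ii), and maximize over $z$.

For the upper bound, fix $\varepsilon<1/5$ and set
$$T_n=\begin{cases}\psi(\tilde H_n)&\text{if }1+N_n\ge n^{4\varepsilon},\\ \kappa\,((1-5\varepsilon)L^2)^{-\beta}&\text{otherwise.}\end{cases}$$
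By Theorem 4.2(ii) and Hölder continuity, the first case contributes at most $\eta_n$ to $\mathrm E|T_n-\psi(H)|^q$.

Put $y=(1-5\varepsilon)(1-H)L^2$. By Theorem 3.3(i) and (2.4), the second case has probability at most
$$\mathrm P(\theta<5\varepsilon)+\eta_n\le Q(2\sqrt y)+\eta_n .$$
This is at most $\eta_n$ if $1-H\ge1/L$. Otherwise, $\psi(H)=(1+o(1))(1-H)^\beta$ uniformly. The definition of $\kappa$ implies that
$$|y^\beta-\kappa|\,Q(2\sqrt y)^{1/q}\le\kappa\qquad\text{for all }y>0,$$
and $y^\beta Q(2\sqrt y)^{1/q}$ is bounded. Thus $L^{2\beta}$ times the maximal risk is at most $\kappa(1-5\varepsilon)^{-\beta}+o(1)$. Let $\varepsilon\to0$. ∎

**Example 4.4.** For $\psi(H)=H$, the constants are $\kappa_{1,1}\approx0.069$ for the mean absolute error and $\kappa_{1,2}\approx0.176$ for the root mean square error. By Lemma 3.1, the minimax risk for the probability of a pattern of order $h\ge2$ is asymptotic to $|b_\pi|\kappa_{1/2,q}/\log n$. For $h=2$ and $q=1$, Theorem 3.2 shows that the Rao–Blackwellized frequency exceeds this by a factor of order $\sqrt{\log n}$.

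**Remark 4.5.** The logarithmic rates are caused by the passage to ordinal data. For $k=1,2$, let $M^{(k)}$ be the sample mean of $(\xi_{t+2k}-2\xi_{t+k}+\xi_t)^2$. Its expectation is $k^{2H}(4-4^H)\asymp D$. By (5.1) below, these second differences have spectral densities bounded by $CD$, so $\operatorname{Var}M^{(k)}\le CD^2/n$. Consequently $\frac12\log_2(M^{(2)}/M^{(1)})$, truncated to $[3/4,1]$, has root mean square error $O(n^{-1/2})$ uniformly on $\mathcal H$.

## 5. Proofs

### 5.1. The number of turning points

*Proof of Theorem 3.3.* Every turning point involves an increment whose sign differs from that of $Z$. By (2.5),
$$\mathrm E(N_n\mid Z)\le2n^{1-\gamma^2/2}.$$
Markov's inequality gives the upper bound in (i). Part (ii) follows from this expectation bound, part (i) and the convergence $\gamma^2/2\to Z^2/(4x)$. It remains to prove the lower bound in (i).

*Case 1: $D\le L^{-3/2}$.* Condition on $Z$. We may assume that $\theta\ge\varepsilon$, and all estimates below are uniform under this restriction. Put $\mu=\sqrt{\rho/D}\,Z$, so that $\mu^2=(2+o(1))(1-\theta)L^2$.

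Choose an integer $K\ge4$ with $K^2/(K-3)^2\le1+\varepsilon/2$. Then $1/K<\varepsilon/4$. Let $B=\lfloor n^{1/K}\rfloor$ and $R_j=B^{K-j}$. Divide $\{1,\dots,B^K\}$ into consecutive intervals of length $R_j$, called $j$-blocks. By Lemma 2.1,
$$X_t/\sqrt D=\mu+G^{(2)}_t+\dots+G^{(K)}_t,$$
where the layers $G^{(j)}$ are independent, centered and Gaussian, with covariances
$$\frac{r_{(R_2,\infty)}-\rho}{D}\quad(j=2),\qquad \frac{r_{(R_j,R_{j-1}]}}{D}\quad(2<j<K),\qquad \frac{r_{(0,B]}}{D}\quad(j=K).$$
The formulas for $k_s$ give the following properties.

- (a) $\operatorname{Var}G_t^{(2)}\le CL$, and $\operatorname{Var}G_t^{(j)}\sim\log B$ for $j\ge3$.
- (b) For $j\ge3$, the covariance of $G^{(j)}$ vanishes at lags of at least $R_{j-1}+1$.
- (c) For $j<K$ and $|t-t'|\le R_j$, we have $\operatorname{Var}(G^{(j)}_t-G^{(j)}_{t'})\le C$.
- (d) The covariance of $G^{(K)}$ at lag $B-1$ tends to zero.

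By (c) and a union bound, w.o.p. each $G^{(j)}$ with $j<K$ oscillates by at most $L^{3/4}$ on each $j$-block.

Call a $2$-block *good* if $|G^{(2)}|\le L^{3/4}$ at its first point. By (a), this fails with probability at most $\eta_n$. By Markov's inequality, there are at least $B^2/2$ good $2$-blocks w.o.p.

For $2<j<K$, call a $j$-block good if it lies in a good $(j-1)$-block and
$$\big|G^{(j)}+\mu/(K-3)\big|\le1$$
at its first point. By (a), the displayed event has probability $p_j=B^{-\zeta+o(1)}$, where
$$\zeta=(1-\theta)\frac{K^2}{(K-3)^2}\le1-\theta+\frac\varepsilon2\le1-\frac\varepsilon2 .$$
In particular, $Bp_j\ge2$.

Condition on the preceding layers, and suppose that there are $M\ge B^2/2$ good $(j-1)$-blocks. The number of good $j$-blocks has mean $MBp_j$. By (b), its variance is at most $CB$ times this mean. Chebyshev's inequality shows that it is at least $MBp_j/2\ge M$, except with probability $C/(Mp_j)\le C/B$. By induction, the number of good $(K-1)$-blocks is w.o.p. at least
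$$B^{2+(K-3)(1-\zeta)-o(1)}\ge n^{\theta-3\varepsilon/4-o(1)} .$$

On these blocks, $|\mu+\sum_{j<K}G_t^{(j)}|\le KL^{3/4}$. Such a block therefore contains a turning point if $G^{(K)}>KL^{3/4}$ at its first point and $G^{(K)}<-KL^{3/4}$ at its last point. By (a) and (d), this event has probability at least $\exp(-C\sqrt L)$. By (b), the events for nonadjacent blocks are independent. Another application of Chebyshev's inequality gives $N_n\ge n^{\theta-\varepsilon}$ w.o.p.

*Case 2: $D>L^{-3/2}$.* The correlations $r(l)$ increase with $H$. For $l\ge2$ this follows from (2.1), and $r(1)=2^{2H-1}-1$. By Slepian (1962), the positive orthant probability of a centered Gaussian vector increases with its correlations. Hence $\mathrm P_H(N_\ell=0)$ increases with $H$.

Take $\ell=\lfloor n^{\varepsilon/2}\rfloor$. For the parameter $D^*=L^{-3/2}$ and sample size $\ell$, (2.4) shows that the exponent $\theta$ is at least $1/2$ w.o.p. Case 1, applied with $1/4$ in place of $\varepsilon$, gives $\mathrm P(N_\ell=0)\le\eta_n$ at $D^*$. The same bound then holds for all $D>D^*$. By Markov's inequality, w.o.p. at least half of $\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$ contain a turning point. Thus $N_n\ge n^{1-\varepsilon}$ w.o.p. ∎

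### 5.2. The lower bound for ordinal estimators

We split a white noise off the increments. Given the remainder, $\Pi_n$ depends on this noise at roughly $N_n$ places only. The following lemma will bound their number. Put
$$\tau=\sqrt D\,L^{3/4},\qquad W=\min_{\varsigma=\pm1}\sum_{t=1}^n(3-\varsigma X_t/\tau)_+ .$$

**Lemma 5.1.** *For every $\varepsilon>0$, we have $\min(n,2W)\le n^\varepsilon(1+N_n)$ w.o.p.*

*Proof.* By Theorem 3.3(i), it suffices to bound the left-hand side by $n^{\theta+\varepsilon/2}$. For $D>L^{-3/2}$ this follows from (2.4).

For $D\le L^{-3/2}$, take $\varsigma=\operatorname{sgn}Z$. Given $Z$, the variable $\varsigma X_t/\tau$ is normal with standard deviation $\omega\sim L^{-1/4}$ and mean $\omega|\gamma|\sqrt L$. Therefore
$$\mathrm E(W\mid Z)\le4n\exp\Big(-\tfrac12\big(|\gamma|\sqrt L-3/\omega\big)_+^2\Big)\le n^{\theta+o(1)},$$
uniformly in $Z$. Markov's inequality completes the proof. ∎

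**Proposition 5.2.** *Fix $\varepsilon>0$. Let $K\ge1$ be an integer, and let $H,H'\in\mathcal H$ satisfy*
$$D\ge e^{-\sqrt L},\qquad |H-H'|\le\Delta:=n^{-\varepsilon}K^{-1/2}.$$
*If $\mathcal E$ is a set of patterns of order $n$, each having fewer than $K$ turning points, then*
$$\mathrm P_H(\Pi_n\in\mathcal E)\le\mathrm P_{H'}(\Pi_n\in\mathcal E)+\eta_n,$$
*uniformly in $K$, $H$, $H'$ and $\mathcal E$.*

*Proof.* The spectral density of $X$ on $[-\pi,\pi]$ is
$$f_D(\omega)=\frac{\Gamma(3-D)\sin(\pi D/2)}{2\pi}\,|1-e^{i\omega}|^2\sum_{j\in\mathbb Z}|\omega+2\pi j|^{D-3};$$
see Pipiras and Taqqu (2017). It follows that
$$D/C\le f_D(\omega)\le CD|\omega|^{D-1},\qquad |\partial_D\log f_D(\omega)|\le C\big(D^{-1}+\big|\log|\omega|\big|\big). \tag{5.1}$$
In particular, $\int(\partial_D\sqrt{f_D})^2d\omega\le C/D^2$.

For large $n$, the number $D'=2-2H'$ lies in $[D/2,2D]$. We can thus choose $\sigma_0^2=D/C$ with $\sigma_0^2/(2\pi)\le\frac12\min(f_D,f_{D'})$. Let $Y$ and $Y'$ be stationary Gaussian sequences with spectral densities $f_D-\sigma_0^2/(2\pi)$ and $f_{D'}-\sigma_0^2/(2\pi)$. We construct them by integrating the square roots of these densities against the same spectral white noise. Then
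$$\mathrm E(Y_t-Y_t')^2\le2\int\big(\sqrt{f_D}-\sqrt{f_{D'}}\big)^2d\omega\le C\Delta^2/D^2 .$$
Let $e$ be an independent standard Gaussian white noise. Then $X=Y+\sigma_0e$ and $X'=Y'+\sigma_0e$ are the increments under $H$ and $H'$. With maxima taken over $1\le t\le n$, Gaussian tail bounds give w.o.p.
$$\|Y-Y'\|_\infty\le L\Delta/D,\qquad \|X-Y\|_\infty<\tau,\qquad \|X'-Y\|_\infty<\tau . \tag{5.2}$$
Here we used that $L\Delta/D=o(\tau)$.

For $\varsigma=\pm1$, let $\mathcal R_\varsigma$ be the union of all intervals $I\subset\{1,\dots,n\}$ with
$$\varsigma\sum_{t\in I}Y_t\le\tau|I| . \tag{5.3}$$
Let $\mathcal R$ be the smaller of the two sets. It depends on $Y$ only.

If $\|x-Y\|_\infty<\tau$, the sum of $x$ over any interval not contained in $\mathcal R_\varsigma$ has sign $\varsigma$. The pattern of the partial sums of $x$ is determined by the signs of all interval sums. It is therefore a function $\Psi(Y,x_{\mathcal R})$ of $Y$ and the coordinates of $x$ in $\mathcal R$. On (5.2), this applies to both $X$ and $X'$.

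Also on (5.2), every interval satisfying (5.3) has $|I|\le\sum_{t\in I}(3-\varsigma X_t/\tau)_+$. A finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence $|\mathcal R|\le\min(n,2W)$. Put
$$\mathcal G=\{|\mathcal R|\le n^\varepsilon K,\ \|Y-Y'\|_\infty\le L\Delta/D\}.$$
Lemma 5.1 now gives
$$\mathrm P_H(\Pi_n\in\mathcal E)\le\mathrm P\big(\mathcal G,\ \Psi(Y,X_{\mathcal R})\in\mathcal E\big)+\eta_n .$$

Given $(Y,Y')$, both $X_{\mathcal R}$ and $X'_{\mathcal R}$ have independent normal coordinates with variance $\sigma_0^2$. The total variation distance of their laws is at most the Euclidean distance of their means divided by $\sigma_0$. On $\mathcal G$, this is at most
$$\frac{\sqrt{n^\varepsilon K}\,L\Delta}{D\sigma_0}\le Cn^{-\varepsilon/2}Le^{3\sqrt L/2}\le\eta_n .$$
We may thus replace $X_{\mathcal R}$ by $X'_{\mathcal R}$. Using (5.2) once more proves the claim. ∎

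*Proof of Theorem 4.2(i).* For $0\le j\le\lceil\log_2n\rceil$, put $\delta_j=n^{-\varepsilon}2^{-(j-1)/2}$ and $\Delta_j=n^{-\varepsilon/2}2^{-j/2}$. The event in the theorem is contained in the union of the events
$$\mathcal E_j(H)=\{2^{j-1}<1+N_n\le2^j,\ |T_n-H|\le\delta_j\}.$$
The parameters with $D<e^{-\sqrt L}$ contribute at most $\eta_n$ to the integral. For all other $H$, Proposition 5.2 with $\varepsilon/2$ gives
$$\mathrm P_H(\mathcal E_j(H))\le\mathrm P_{H'}(|T_n-H|\le\delta_j)+\eta_n$$
whenever $H'\in\mathcal H$ and $|H-H'|\le\Delta_j$. These $H'$ form an interval of length at least $\Delta_j$. Averaging over it and using Fubini's theorem, we obtain
$$\int_{\mathcal H}\mathrm P_H(\mathcal E_j(H))\,dH\le\frac1{\Delta_j}\int_{\mathcal H}\int_{\mathbb R}\mathrm P_{H'}(|T_n-H|\le\delta_j)\,dH\,dH'+\eta_n\le\frac{2\delta_j}{\Delta_j}+\eta_n .$$
Since $\delta_j/\Delta_j=\sqrt2\,n^{-\varepsilon/2}$, the sum over $j$ is at most $\eta_n$. ∎

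### 5.3. The upper bound

We first show that two distant blocks interact essentially through a common drift. For $f:\mathbb R^h\to[-1,1]$ and $h\le s\le n$, define
$$F_t=f(X_{t+1},\dots,X_{t+h}),\qquad \bar f_s(\mu)=\mathrm Ef(\mu\mathbf 1+V'),\qquad M_s=\sqrt\rho\,Z+\sqrt{\rho_s-\rho}\,Z'.$$
Here $V'\sim\mathcal N(0,\Sigma_h-\rho_s\mathbf 1\mathbf 1^t)$, the variable $Z'$ is standard normal, and $Z,Z',V'$ are independent.

**Lemma 5.3.** *Suppose that $\mathrm P(F_0\ne0\mid Z)\le p$, where $p=p(Z)\ge1/n$. For $2h\le s\le n-h$,*
$$\big|\mathrm E(F_0F_s\mid Z)-\mathrm E(\bar f_s(M_s)^2\mid Z)\big|\le CLh^2p/s,$$
*where $C$ is an absolute constant.*

*Proof.* Condition on $Z$. Compare the two blocks with $(M_s\mathbf 1+V',M_s\mathbf 1+V'')$, where $V''$ is an independent copy of $V'$. The two Gaussian vectors have the same mean, and their covariance matrices have the same diagonal blocks. By (2.1), the remaining entries differ by at most $2Dh/s$. By Lemma 2.1, both matrices have eigenvalues at least $D/8$.

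Interpolate linearly between the matrices. At each point of the interpolation, the derivative of the log-density has the form $\Xi=\frac12\sum_i\lambda_i(g_i^2-1)$, with independent standard normal $g_i$ and
$$\Big(\sum_i\lambda_i^2\Big)^{1/2}\le\frac8D\cdot2h\cdot\frac{2Dh}s .$$
Hypercontractivity in the second Wiener chaos gives $\|\Xi\|_L\le(L-1)\|\Xi\|_2$, where $\|\cdot\|_L$ is the moment norm of order $L\ge2$ (Janson, 1997, Chapter 5). The law of the first block does not change along the interpolation. By Hölder's inequality, the derivative of the expected product is therefore at most
$$\|\Xi\|_L\,p^{1-1/L}\le CLh^2p/s$$
in absolute value. ∎

We also need a formula for sign changes. Let two jointly normal variables have common mean $z\sqrt\nu$ and common variance $\nu$. Suppose that their difference has variance $4\nu y^2$, where $0\le y<1$. Then they have opposite signs with probability
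$$\Omega(z,y)=\frac2\pi\int_0^y\exp\Big(-\frac{z^2}{2(1-x^2)}\Big)\frac{dx}{\sqrt{1-x^2}} . \tag{5.4}$$
Indeed, their correlation is $1-2y^2$, and the derivative of a standard bivariate normal distribution function with respect to the correlation is its density (Plackett, 1954).

As a function of $y$, the expression (5.4) is odd and holomorphic. On the complex disc $|y|\le1/2$ it is bounded uniformly in $z\in\mathbb R$. By Cauchy's estimates,
$$\Omega(z,y)=\sum_{i<J}a_i(z)y^{2i+1}+O(y^{2J+1})\qquad\text{as }y\to0,\text{ uniformly in }z. \tag{5.5}$$

**Lemma 5.4.** *Under the parameter $H$, we have $\mathrm E(\operatorname{dist}(A,\mathcal V_H)^2\mid Z)\le CL^2m^2n^\theta$.*

*Proof.* Let $w$ be a unit vector orthogonal to $\mathcal V_H$. Put $h=m+2^d$ and
$$F_t=\frac1{d+1}\sum_{j=0}^dw_j1_{\{S_tS_{t+2^j}<0\}} .$$
If $F_0\ne0$, one of $d+2$ sums has the sign opposite to that of $Z$. By (2.5), Lemma 5.3 applies with $p=(d+2)n^{\theta-1}$.

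For $s\ge2h$, apply (5.4) to $S_0/m$ and $S_{2^j}/m$, computed from the increments $\mu\mathbf 1+V'$. This gives
$$\bar f_s(\mu)=\frac1{d+1}\sum_jw_j\,\Omega(\mu/\sqrt\nu,\,yu_j),\qquad \nu=m^{-D}-\rho_s,\qquad y^2=\frac{v(1)}{4m^2\nu}.$$
We have $\nu\ge(1-\alpha)m^{-D}\ge Dm^{-1/2}$ and $v(1)=2(1-r(m))\le CD\log m$. Hence $y^2\le1/m$ for large $m$. Also, $u_j\le2^j$ by the triangle inequality. The first $J$ terms of (5.5) cancel by the choice of $w$, so
$$\sup_\mu|\bar f_s(\mu)|\le Cm^{-J}\le C/n .$$
For $s<2h$ we use $|\mathrm E(F_0F_s\mid Z)|\le p$. By conditional stationarity,
$$\mathrm E\Big(\Big(\sum_{t=0}^{n-h}F_t\Big)^2\Bigm|Z\Big)\le Cn\Big(hp+\sum_{s=2h}^n\Big(\frac{Lh^2p}s+\frac1{n^2}\Big)\Big)\le CL^2m^2n^\theta .$$
Finally, $w\cdot A=(d+1)\sum_{t=0}^{n-h}F_t+O(1)$. Summing over an orthonormal basis of $\mathcal V_H^\perp$ proves the lemma. ∎

A sign change over lag $2^{j+1}$ forces a sign change over one of its two halves. Thus $A_{j+1}\le2A_j$, and $A$ belongs to the cone
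$$\mathcal K=\{y\in\mathbb R^{d+1}:0\le y_j\le2^jy_0\text{ for all }j\}.$$
On this cone, the spaces $\mathcal V_H$ separate the parameters.

**Lemma 5.5.** *For each $J\ge2$ there are $d\ge2J$ and $C$ such that, for all large $m$, all $H,H'\in\mathcal H$ and all $y\in\mathcal K$,*
$$|H-H'|\,\|y\|\le C\big(\operatorname{dist}(y,\mathcal V_H)+\operatorname{dist}(y,\mathcal V_{H'})\big).$$

*Proof.* In the Appendix we show that, as $m\to\infty$, uniformly in $H\in\mathcal H$,
$$u_j=2^{jH}+o(1),\qquad \partial_H\log u_j=b_m(H)\,j\log2+o(1),\qquad \tfrac12\le b_m(H)\le1 . \tag{5.6}$$
Suppose that the claim fails for a given $d\ge2J$. Then there are sequences $m\to\infty$, $H\ne H'$ and unit vectors $y\in\mathcal K$ such that, with $\delta=H'-H$,
$$y=U(H)a+o(\delta)=U(H')a'+o(\delta) \tag{5.7}$$
for some $a,a'\in\mathbb R^J$. Pass to a subsequence along which $H\to H_*$, $H'\to H_*'$ and $y\to y^*$. By (5.6),
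$$U(H)\to U_*=(z_i^j),\qquad z_i=2^{(2i+1)H_*},$$
and likewise for $H'$, with nodes $z_i'$. The limits have full column rank. Hence $a$ and $a'$ converge, and their limits are nonzero. Denote the limit of $a$ by $a^*$.

Suppose first that $H_*\neq H_*'$, say $H_*<H_*'$. Then $z_0$ is smaller than all other nodes $z_i,z_i'$. There are at most $2J$ distinct nodes, so the corresponding geometric sequences are linearly independent. Thus $a_0^*=0$, and
$$y_j^*=\sum_{i=1}^{J-1}a_i^*z_i^j,\qquad\text{where }z_i\ge2^{9/4}>4 .$$
Solve the last $J-1$ of these equations for the numbers $a_i^*z_i^{d-J+2}$. The inverse of the Vandermonde matrix involved is bounded in terms of $J$ alone. Since $|y_j^*|\le2^dy_0^*$, we get $|a_i^*|\le C_J2^{-d}y_0^*$. The equation for $j=0$ gives $y_0^*\le JC_J2^{-d}y_0^*$. If $d$ is large enough in terms of $J$, this forces $y_0^*=0$. Then $y^*=0$, a contradiction.

Suppose now that $H_*=H_*'$, so that $a'\to a^*$ as well. By (5.6), along a further subsequence,
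$$\frac{U(H')-U(H)}\delta\to b\log2\,\big((2i+1)jz_i^j\big)_{j,i}\qquad\text{for some }b\ge\tfrac12 .$$
By (5.7), the vector $(U(H')-U(H))a'/\delta$ lies within $o(1)$ of $\mathcal V_H$. Hence $\big(\sum_i(2i+1)a_i^*jz_i^j\big)_j$ belongs to the column space of $U_*$. But the $2J$ sequences $z_i^j$ and $jz_i^j$ are linearly independent on $0\le j<2J$, being a fundamental system of a linear recurrence of order $2J$. So $a^*=0$, again a contradiction. ∎

*Proof of Theorem 4.2(ii).* By Lemma 5.4 and Markov's inequality, $\operatorname{dist}(A,\mathcal V_H)\le m^2n^{\theta/2}$ w.o.p. Lemma 5.5 and the definition of $\tilde H_n$ then give
$$|\tilde H_n-H|\,(1+A_0)\le Cm^2n^{\theta/2}\qquad\text{w.o.p.} \tag{5.8}$$

The count $A_0$ is at least the number of sign changes of $S_0,S_m,S_{2m},\dots$ within the sample. By self-similarity, the variables $m^{-H}S_{im}$ have autocovariance $r$. Their covariance with $Z$ is $\sqrt\rho\,m^{1-H}=\sqrt{\rho_{n/m}}$. Together with $Z$, they therefore have the law (2.3) for sample size $n/m$. Let $\gamma'$ and $\theta'$ be the associated quantities. Theorem 3.3(i) gives
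$$1+A_0\ge(n/m)^{\theta'-1/J}\qquad\text{w.o.p.}$$

We claim that $1+A_0\ge n^{\theta-4/J}$ w.o.p. This is trivial if $\theta=0$. If $\theta>0$ and $D\le L^{-3/2}$, then $\gamma^2<2$ and $\gamma'^2=(1+o(1))\gamma^2(1-1/J)^{-2}$. The exponent of $n$ in the last display is then at least
$$\theta-\frac2J-\frac1{J-1}-o(1).$$
If $D>L^{-3/2}$, then $\theta'\ge1-1/J$ w.o.p. by (2.4), and the exponent is at least $1-3/J-o(1)$. This proves the claim.

By (5.8), we conclude that $|\tilde H_n-H|\le Cn^{6/J-\theta/2}$ w.o.p. Since also $1+N_n\le n^{\theta+1/J}$ w.o.p., the error is at most $n^{7/J}(1+N_n)^{-1/2}$ w.o.p. ∎

### 5.4. The zero-crossing estimator

*Proof of Theorems 3.2 and 4.1.* Write $c=c(H)$ and $\sigma^2=1-2^{-D}$, so that $c^2\asymp\sigma^2\asymp D$. We apply Lemma 5.3 with $h=2$, $p=1$ and $f=1_{\{x_1x_2<0\}}$. Passing to half-sums and half-differences in the two comparison blocks gives
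$$\mathrm E\bar f_s(M_s)^2=\mathrm P\big(|Y_1|<\sigma|e_1|,\ |Y_2|<\sigma|e_2|\big). \tag{5.9}$$
Here $(Y_1,Y_2)$ is centered normal with variances $2^{-D}$ and correlation $\varrho_s=2^D\rho_s$. The variables $e_1,e_2$ are standard normal and independent of each other and of $(Y_1,Y_2)$. For correlation zero, the right-hand side equals $c^2$.

For $0\le\varrho<1$, the standard bivariate normal densities satisfy $\varphi_\varrho\le\varphi_0+C\varrho/\sqrt{1-\varrho}$. For $\varrho\le1/2$ this follows by differentiation, and otherwise by bounding $\varphi_\varrho$ by its maximum. For $s\ge2\sqrt n$ we have $\varrho_s\le e^{-DL/2}$. Bounding the covariances at smaller lags by one, we obtain
$$\operatorname{Var}\hat c_n\le CD\,w(DL)+\frac{CL}{\sqrt n},\qquad w(\lambda)=\frac{e^{-\lambda/2}}{\sqrt{1-e^{-\lambda/2}}} .$$
Both $\lambda w(\lambda)$ and $\lambda\sqrt{w(\lambda)}$ are bounded on $(0,\infty)$. Hence $\operatorname{Var}\hat c_n\le C/L$ and $c\sqrt{\operatorname{Var}\hat c_n}\le C/L$. The first inequality gives the upper bound in Theorem 3.2. Since $g(x)$ is a Lipschitz function of $x^2$ on $[0,1]$,
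$$\mathrm E|\hat H_n-H|\le C\,\mathrm E|\hat c_n^2-c^2|\le C\big(\operatorname{Var}\hat c_n+2c\sqrt{\operatorname{Var}\hat c_n}\big)\le C/L .$$

Now let $DL\to\lambda\in(0,\infty)$. Then $\varrho_s\to e^{-\lambda}$ uniformly for $n/L^2\le s\le n$. In this range, (5.9) and dominated convergence give
$$\mathrm E\bar f_s(M_s)^2\sim\frac{4\sigma^2}{\pi^2\sqrt{1-e^{-2\lambda}}}\sim\frac{c^2}{\sqrt{1-e^{-2\lambda}}} .$$
Smaller lags contribute $O(L^{-2})=o(c^2)$ to $\mathrm E\hat c_n^2$. Moreover, $\mathrm E(\hat c_n\mid Z)=\bar f_n(M_n)$. Consequently,
$$\mathrm E\big(\hat c_n-\mathrm E(\hat c_n\mid Z)\big)^2=\mathrm E\hat c_n^2-\mathrm E\bar f_n(M_n)^2=o(c^2).$$
By (5.4),
$$\frac{\mathrm E(\hat c_n\mid Z)}c=\frac1c\,\Omega\Big(\frac{\sqrt\rho\,Z}{\sqrt{1-\rho}},\frac\sigma{\sqrt{1-\rho}}\Big)\to\Lambda_\lambda .$$
This proves the limit theorem. As $1-g(x)$ is asymptotic to a constant times $x^2$ at zero, we also get $(1-\hat H_n)/(1-H_n)\to\Lambda_\lambda^2$ in distribution. Taking $D=1/L$ and applying Fatou's lemma gives both lower bounds. ∎

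## Appendix

*Proof of Lemma 3.1.* Put $Y=(X_i-X_1)_{2\le i\le h}/\sqrt D$. Each $r(l)$ is smooth in $D$ and equals one at $D=0$. Hence the covariance matrix of $(X_1,Y)$ is a smooth function of $\sqrt D\in[0,2^{-1/2}]$, and it is block diagonal at zero. By Lemma 2.1, it is nonsingular for $D>0$, and the block belonging to $Y$ has eigenvalues at least $1/8$. It is therefore nonsingular on the whole interval. Let $\phi_D$ be the corresponding density.

A nonmonotone pattern $\pi$ occurs exactly when $(X_1/\sqrt D,Y)$ lies in a fixed cone $\mathcal C_\pi$ with nonempty interior. On this cone $|x|\le\|y\|_\infty$, because the increments take both signs. Thus
$$p_H(\pi)=\sqrt D\int_{\mathcal C_\pi}\phi_D(\sqrt D\,x,y)\,dx\,dy .$$
By dominated convergence, the integral is continuously differentiable in $\sqrt D$, and it is positive at zero. This proves the claim for nonmonotone patterns. The two monotone patterns share the remaining probability equally, so the claim holds for them too. ∎

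*Proof of (5.6).* Fix $k=2^j$. Using (2.1) at a real argument, we have
$$v(k)=2k^{2H}\big(1-r(m/k)\big)=2k^{2-D}\big(1-e^{-D\ell_k}\big),$$
where $\ell_k=\log(m/k)+\Phi(D,k/m)$ and
$$\Phi(D,y)=-\frac1D\log\Big(\alpha\int_{-1}^1(1-|x|)(1+yx)^{-D}dx\Big).$$
The logarithm vanishes at $D=0$, so $\Phi$ is smooth on $[0,1/2]^2$. Uniformly in $D$, it follows that
$$\ell_k\to\infty,\qquad \ell_k-\ell_1\to-\log k,\qquad \partial_D\ell_k=O(1).$$
Since $1-e^{-x}$ is increasing and concave, the ratio $(1-e^{-D\ell_k})/(1-e^{-D\ell_1})$ lies between $1$ and $\ell_k/\ell_1$. Hence $u_j=k^H+o(1)$.

For the derivative, let
$$\chi(x)=\frac x{e^x-1}=\frac x2\coth\frac x2-\frac x2 .$$
On $(0,\infty)$, we have $0<\chi\le1$ and $-\frac12\le\chi'\le0$, and $x\chi''(x)$ is bounded. Differentiation gives
$$\partial_D\log\big(1-e^{-D\ell_k}\big)=\frac{\chi(D\ell_k)}D+O(1/\ell_k).$$
By Taylor's formula,
$$\frac{\chi(D\ell_k)-\chi(D\ell_1)}D=-\chi'(D\ell_1)\log k+o(1),$$
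uniformly in $D$. Therefore
$$\partial_H\log u_j=-\partial_D\log u_j^2=\big(1+\chi'(D\ell_1)\big)\log k+o(1).$$
This is (5.6) with $b_m(H)=1+\chi'(D\ell_1)$. ∎
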